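# Recovering the law of the observations from the likelihood of a misspecified hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fit a hidden Markov model to a stationary ergodic sequence which it need not describe. The normalized log-likelihood converges to a function $\ell$ of the parameter. We ask how much of the law of the sequence can be read from $\ell$. With three hidden states the answer is all of it, under mild assumptions. For instance, the nine-parameter model for binary data determines every weakly mixing binary process, even if $\ell$ is known only near one parameter value. For continuous data and histogram emissions, two states determine the law exactly up to time reversal. For mixing data on a finite alphabet, three states lose no information at the scale of the central limit theorem either.

## 1. Introduction

When a model is misspecified, its normalized log-likelihood typically still converges, and the maximum likelihood estimator (MLE) approaches the maximizers of the limit $\ell$ [14, 23]. This limit depends on the true law of the data, but in the classical models it retains little of that law. For independent observations it depends only on the marginal. For a Markov chain it depends only on the law of two consecutive observations. For a linear Gaussian state space model of any dimension it depends only on the first two moments.

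For hidden Markov models (HMMs) and stationary ergodic data, Douc and Moulines [3] proved under weak conditions that
$$\ell(\theta)=\mathbb E\big[\ln\pi^\theta_Y(Y_{-\infty}^0)\big],$$
where the limiting predictive likelihood $\pi_Y^\theta$ involves the whole past. This raises a question which does not seem to have been considered: *for a fixed number of hidden states, which features of the true law does $\ell$ determine?* A small HMM has few parameters and forgets its past geometrically fast, so one might expect most features to be lost.

We show that, under mild assumptions, three states lose nothing and that three is the smallest such number. The function $\ell$ then characterizes a stationary law, much as a Laplace transform characterizes a distribution. As consequences, the derivatives of $\ell$ at a single point detect every stationary departure from the model, and one fixed auxiliary HMM suffices for indirect inference on a finite alphabet.

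Section 2 formulates the problem and reviews earlier work. Section 3 contains the assumptions and results, and Section 4 applies them. The proofs are in Section 5.

### Notation

We write $a_m^n=(a_m,\dots,a_n)$. The coordinates of $\mathsf Y^{\mathbb Z}$ are denoted by $Y_k$, and the shift by $\tau$. If $P$ is a stationary law, $\check P$ is the law of $(Y_{-k})_{k\in\mathbb Z}$ under $P$. Time intervals $[i,j]$ consist of integers. A matrix is *positive* if all its entries are.

## 2. Problem statement

Let $(\mathsf Y,\mathcal Y)$ be a standard Borel space with a probability measure $\mu$. Let $\mathcal H$ be a vector space of real measurable functions on $\mathsf Y$ which contains the constants and satisfies $\mu(e^h)<\infty$ for all $h\in\mathcal H$. Two choices should be kept in mind. The simple functions give histogram emissions, and all positive emissions if $\mathsf Y$ is finite. The affine functions on $\mathsf Y\subset\mathbb R$ give the Bernoulli, Poisson or unit-variance Gaussian family, depending on $\mu$.

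Let $\Theta_d$ be the set of pairs $\theta=(Q,g)$, where $Q$ is a positive stochastic matrix on $\{0,\dots,d-1\}$ and each $g(x,\cdot)$ is a probability density with respect to $\mu$ whose logarithm lies in $\mathcal H$. For an initial distribution $\chi$, the likelihood is
$$p_\chi^\theta(y_0^{n-1})=\sum_{x_0^{n-1}}\chi(x_0)g(x_0,y_0)\prod_{k=1}^{n-1}Q(x_{k-1},x_k)g(x_k,y_k).$$
Let $\mathcal S$ be the set of stationary laws on $\mathsf Y^{\mathbb Z}$ under which $h(Y_0)$ is integrable for every $h\in\mathcal H$. For $P\in\mathcal S$, set
$$\ell_P(\theta)=\lim_{n\to\infty}n^{-1}\mathbb E_P\big[\ln p_\chi^\theta(Y_0^{n-1})\big].$$
The limit exists and does not depend on $\chi$ (Lemma 7). If $P$ is ergodic, the subadditive ergodic theorem shows that it is also the almost sure limit, so it is the function $\ell$ of [3]. The problem is whether $\ell_P$, restricted to $\Theta_d$ with $d$ fixed, determines $P$.

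Existing identification results assume that $P$ belongs to the model. In that case the maximizers of $\ell_P$ are the parameters that generate $P$. This goes back to Baum and Petrie [1] and Leroux [17], and general versions are given in [4, 5]. Identifiability with nonparametric emissions is treated in [10]. For $P$ outside the model, the literature concerns the existence of $\ell_P$, the best approximation of $P$, and the behavior of the MLE [3, 6, 13, 16, 18, 19]. Here we identify $P$ without assuming that it is an HMM of any order.

The main proof drives the parameter to an extreme regime. One hidden state then cuts the data into long pieces by a deterministic rule, and the other two encode each piece as a real number. A derivative of $\ell_P$ becomes the Stieltjes transform of the distribution of these numbers.

Two ingredients are borrowed. The cutting rule is the ground state of the random field Ising chain, described by Fisher, Le Doussal and Monthus [7]. We use its representation by two clipped recursions, due to Collin, Giacomin and Hu [2]. Encoding words by products of triangular matrices is classical in automata theory [20]. We prove what we need about both.

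## 3. Assumptions and main results

Consider the following assumptions on $P\in\mathcal S$.

**(A1)** The $\sigma$-field $\mathcal Y$ is generated by those $T\in\mathcal H$ for which $T(Y_0)$ has a discrete law.

**(A2)** For every $\varepsilon>0$ there is $f\in\mathcal H$ such that
$$\mathbb E_Pf(Y_0)=0,\qquad \mathbb E_P|f(Y_0)|<\varepsilon,\qquad P\Big(\sup_{n\ge1}\Big|\sum_{k=0}^{n-1}f(Y_k)\Big|>1\Big)>0 .$$

**Remark 1.** With histogram emissions, (A1) always holds. In that case Proposition 4 shows that (A2) can fail only if $Y_0$ takes finitely many values and the count of each value in $Y_0^{n-1}$ stays within a bounded distance of its mean. With affine $\mathcal H$, (A1) holds when $Y_0$ is discrete.

**Theorem 1.** *Let $P\in\mathcal S$ be ergodic and satisfy* (A1) *and* (A2). *Let $d\ge3$, and let $P'\in\mathcal S$ be arbitrary.*

(i) *If $\ell_P=\ell_{P'}$ on $\Theta_d$, then $P=P'$.*

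(ii) *If the functions in $\mathcal H$ are bounded, it suffices that $\ell_P-\ell_{P'}$ be constant on a nonempty subset of $\Theta_d$ which is open for the uniform distance on $(Q,\ln g)$.*

Two states are not enough, and for continuous data we can say exactly what they miss. We say that $P$ has *no ties* if $P(Y_0=Y_k)=0$ for all $k\ge1$.

**Theorem 2.** (i) *For every $P\in\mathcal S$, $\ell_P=\ell_{\check P}$ on $\Theta_2$.*

(ii) *Suppose that $\mathcal H$ contains the simple functions and that $P,P'\in\mathcal S$ have no ties. Then $\ell_P=\ell_{P'}$ on $\Theta_2$ if and only if $P+\check P=P'+\check P'$. For ergodic laws, this means that $P'=P$ or $P'=\check P$.*

Thus, for ergodic data without ties and histogram emissions, the answer is complete. One state determines the marginal, two determine the law up to time reversal, and three determine the law.

**Remark 2.** Ties cannot be allowed in Theorem 2(ii). The trace and determinant of a word in two $2\times2$ matrices are unchanged when the word is reversed; see [12]. Take the blocks $\mathsf u=12$ and $\mathsf v=34$ over a four-letter alphabet. The stationary periodic processes with periods $\mathsf{uuvuvv}$ and $\mathsf{vvuvuu}$ then have the same $\ell$ on $\Theta_2$. They are distinct, and neither is the reversal of the other.

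Our last theorem is a counterpart of Theorem 1 at the scale $\sqrt n$.

**(A3)** $\mathsf Y$ is finite with at least two points, and $\mathcal H$ separates its points. There is $c>0$ such that $P(Y_0=y\mid Y_{-\infty}^{-1})\ge c$ almost surely for all $y$. The strong mixing coefficients of $P$ satisfy $\sum_k\alpha(k)<\infty$.

A bounded measurable function $\phi$ on $\mathsf Y^{\mathbb Z}$ is called *almost local* if $\sum_m\omega_m(\phi)<\infty$, where
$$\omega_m(\phi)=\mathbb E_P\big|\phi-\mathbb E_P[\phi\mid Y_{-m}^m]\big|.$$

**Theorem 3.** *Assume* (A3). *For every almost local $\phi$ and every $\varepsilon>0$, there are $\theta_1,\dots,\theta_q\in\Theta_3$ and real numbers $c_1,\dots,c_q$ such that*
$$\limsup_{n\to\infty}\frac1n\operatorname{Var}_P\Big(\sum_{k=0}^{n-1}\phi\circ\tau^k-\sum_{j=1}^qc_j\ln p_\chi^{\theta_j}(Y_0^{n-1})\Big)\le\varepsilon .$$

Assumption (A2) is easily checked as follows.

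**Proposition 4.** *Each of the following conditions implies* (A2).

(i) *For some $h\in\mathcal H$, the variable $\sup_n|\sum_{k=0}^{n-1}\{h(Y_k)-\mathbb E_Ph(Y_0)\}|$ is not essentially bounded.*

(ii) *$\mathcal H$ contains the simple functions, and the law of $Y_0$ is not carried by a finite set.*

(iii) *$P$ is weakly mixing, and $\mathcal H$ contains an indicator $\mathbf 1_{\mathsf A}$ with $0<P(Y_0\in\mathsf A)<1$.*

**Remark 3.** We do not know whether (A2) can be removed from Theorem 1. For periodic data this is related to the question, discussed in [15], of whether traces of $3\times3$ matrices separate cyclic words. Gaussian emissions with continuously distributed data are not covered either. Finally, the results are qualitative, and we make no claim that the inversion is numerically stable.

## 4. Applications

### 4.1. Standard finite state models

*Binary data.* Here $\Theta_3$ has dimension nine. By Theorem 1 and Proposition 4(iii), every weakly mixing binary process is determined, among all stationary ones, by the restriction of $\ell_P$ to any nonempty open subset of $\Theta_3$. (A constant process is determined by its marginal, which the proof recovers without (A2).) In particular, the top Lyapunov exponent of $A_{Y_0}\cdots A_{Y_{n-1}}$, as a function of the pair $(A_0,A_1)$ of positive $3\times3$ matrices, determines the law of a weakly mixing driving sequence.

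*Count data.* Let $\mu$ be a Poisson law and $\mathcal H$ the affine functions. The usual three-state Poisson HMM, again with nine parameters, determines every ergodic count process with finite mean whose centered partial sums are not essentially bounded. This includes every such process with an unbounded marginal. The same holds for the three-state Gaussian HMM and real data recorded on a countable grid.

*General data.* With histogram emissions, three states determine every ergodic process that takes infinitely many values, and every weakly mixing process.

### 4.2. Specification from derivatives at one point

In the rest of this section, $\mathsf Y$ is finite with at least two points, $\mu$ is uniform and $\mathcal H=\mathbb R^{\mathsf Y}$. Let $P_\theta$ be the stationary law of the observations under $\theta$.

**Corollary 5.** *Let $d\ge3$ and $\theta_0\in\Theta_d$. A stationary law $P$ equals $P_{\theta_0}$ if and only if*
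$$\nabla^k\ell_P(\theta_0)=\nabla^k\ell_{P_{\theta_0}}(\theta_0)\qquad\text{for all }k\ge1 .$$

*Proof.* Both functions are real analytic, by Ruelle's theorem recalled in Section 5.4. The identities therefore make their difference constant near $\theta_0$. The law $P_{\theta_0}$ is mixing and nonconstant, so Theorem 1(ii) applies to it. ∎

The case $k=1$ is the score equation. The case $k=2$ equates the observed and expected information, in the spirit of White's test [23]. The corollary says that the full sequence of identities leaves no stationary alternative undetected. This is false for the classical models listed in the Introduction, and for two-state HMMs.

### 4.3. A fixed auxiliary model for indirect inference

Indirect inference [9, 11] estimates a complicated model through a tractable auxiliary one. It is usually assumed that the auxiliary model identifies the parameter. If one matches likelihood surfaces, a three-state HMM always does.

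Let $\gamma\mapsto P^\gamma$ be a weakly continuous injection of a compact metric space into the stationary laws. Let $\mathsf K\subset\Theta_3$ be compact with nonempty interior, and choose
$$\hat\gamma_n\in\operatorname*{arg\,min}_\gamma\ \sup_{\theta\in\mathsf K}\big|n^{-1}\ln p_\chi^\theta(Y_0^{n-1})-\ell_{P^\gamma}(\theta)\big| .$$

**Corollary 6.** *If the data have a weakly mixing law $P^{\gamma^\star}$, then $\hat\gamma_n\to\gamma^\star$ almost surely.*

*Proof.* The functions $n^{-1}\ln p_\chi^\theta$ are equicontinuous on $\mathsf K$, so their almost sure convergence is uniform. By Lemma 7(i), $(P,\theta)\mapsto\ell_P(\theta)$ is a uniform limit of continuous functions on $\mathcal S\times\mathsf K$. Hence every limit point $\gamma$ of $\hat\gamma_n$ satisfies $\ell_{P^\gamma}=\ell_{P^{\gamma^\star}}$ on $\mathsf K$. As in Section 4.1, this forces $\gamma=\gamma^\star$. ∎

Theorem 3 bears on efficiency. Suppose that the true model is a smoothly parametrized Markov chain of any finite order with positive transition probabilities, or an HMM in $\Theta_d$ for any $d$. Then (A3) holds. Up to a bounded term, each coordinate of the true score is a sum $\sum_k\phi\circ\tau^k$ with $\phi$ almost local. For HMMs this follows from Fisher's identity and Lemma 8.

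Each coordinate of the true score is therefore a linear combination of finitely many three-state log-likelihoods, up to a remainder with arbitrarily small asymptotic variance per observation. In [8], approximation of the true score is achieved by letting the auxiliary model grow. Here the auxiliary model stays fixed.

## 5. Proofs

### 5.1. Preliminary results

It is convenient to drop the normalizations. Let $M$ be a positive $d\times d$ matrix and let $h=(h_0,\dots,h_{d-1})\in\mathcal H^d$. Given $y\in\mathsf Y^{\mathbb Z}$, assign to a path $x_i^j$ the weight
$$\prod_{k=i}^je^{h_{x_k}(y_k)}\prod_{k=i+1}^jM(x_{k-1},x_k).$$
Let $Z_{i,j}$ be the total weight, and let $\Pi_{i,j}$ be the resulting probability law of the path $X_i^j$.

**Lemma 7.** (i) *For $P\in\mathcal S$, the sequence $n^{-1}\mathbb E_P\ln Z_{0,n-1}$ has a finite limit $\lambda_P(M,h)$, from which it differs by at most $n^{-1}\max|\ln M|$.*

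(ii) *There are $\theta\in\Theta_d$ and constants $b,C$, depending only on $(M,h)$, such that*
$$|\ln Z_{0,n-1}-\ln p_\chi^\theta(y_0^{n-1})-nb|\le C+2\max_x|h_x(y_0)| .$$
*Hence $\lambda_P(M,h)=\ell_P(\theta)+b$. If $(M,h)=(Q,\ln g)$, then $\theta=(Q,g)$ and $b=0$.*

*Proof.* The ratio $Z_{0,n+m-1}/(Z_{0,n-1}Z_{n,n+m-1})$ lies between $\min M$ and $\max M$. Fekete's lemma gives (i).

For (ii), put $m_x=\mu(e^{h_x})$. Let $e^b$ and $v$ be the Perron eigenvalue and a positive right eigenvector of the matrix $m_xM(x,x')$. Define
$$g(x,\cdot)=e^{h_x}/m_x,\qquad Q(x,x')=e^{-b}m_xM(x,x')v(x')/v(x).$$
The weight of a path for $(M,h)$ is its weight for $(Q,\ln g)$ multiplied by $e^{(n-1)b}m_{x_{n-1}}v(x_0)/v(x_{n-1})$. Changing only $x_0$ changes the log-weight by at most a constant plus $2\max_x|h_x(y_0)|$, which accounts for $\chi$. ∎

The next lemma is the classical forgetting property; see [1]. We recall its proof because it will be reused.

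**Lemma 8.** *Let $\mathsf E$ be an event depending on $(X_0,X_1)$, and put $\rho=1-\min M/\max M$. Then $\Pi_{i,j}(\mathsf E)$ has a limit $\Pi(\mathsf E)$ as $i\to-\infty$ and $j\to\infty$. For $i\le0<j$,*
$$|\Pi(\mathsf E)-\Pi_{i,j}(\mathsf E)|\le\rho^{|i|}+\rho^{j-1}.$$

*Proof.* Under $\Pi_{i,j}$ the path is a Markov chain in either time direction. For $j'>j$, the conditional law of $X_i^j$ given $X_j$ is the same under $\Pi_{i,j'}$ and $\Pi_{i,j}$. Hence $|\Pi_{i,j'}(\mathsf E)-\Pi_{i,j}(\mathsf E)|$ is at most the product of the Dobrushin coefficients of the backward kernels leading from $X_j$ to $X_1$.

Each such kernel has the form $v(x)M(x,x')/\sum_zv(z)M(z,x')$ for a probability vector $v$. It dominates $(1-\rho)v(x)$, so its coefficient is at most $\rho$. The left endpoint is treated in the same way with the forward kernels. ∎

**Lemma 9.** *The functions*
$$K_{t_1,t_2}(z)=\ln\frac{t_2+z}{t_1+z},\qquad 0<t_1<t_2,$$
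*span a dense subspace of $C_0([0,\infty))$.*

*Proof.* Let a finite signed measure annihilate them all. Differentiating repeatedly in $t_2$ shows that it annihilates $(1+z)^{-n}$ for all $n\ge1$. By the Stone–Weierstrass theorem it vanishes. The Hahn–Banach theorem gives the claim. ∎

**Lemma 10.** *Let $P$ be stationary, $\mathbb E_Pf(Y_0)=0$ and $S_n=\sum_{k=0}^{n-1}f(Y_k)$. If $S_n\ge-C$ almost surely for all $n\geq0$, then $f(Y_0)=V-V\circ\tau$ almost surely, with $-C\le V\le0$. In particular, $|S_n|\le C$.*

*Proof.* Put $V=\inf_{n\ge0}S_n$. Then $V\le f(Y_0)+V\circ\tau$, and the two sides have the same expectation. ∎

### 5.2. Cutting the observations

For a real sequence $(f_k)_{k\in\mathbb Z}$, write $F_{i,j}=f_i+\dots+f_j$. Call the sequence *regular* if $F_{i,j}\notin\{-1,0,1\}$ whenever $i\le j$, and if $|F_{0,n}|$ and $|F_{-n,0}|$ tend to infinity.

Regularity can be arranged by adding a constant. If $P\in\mathcal S$ and $f\in\mathcal H$, then
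$$(f(Y_k)+\eta)_{k\in\mathbb Z}\ \text{ is $P$-a.s. regular for all but countably many }\eta\in\mathbb R.\tag{1}$$
Indeed, each partial sum of $f(Y_k)$ has at most countably many atoms, and so do the forward and backward Birkhoff limits.

Set
$$\kappa(v)=\max\{-\tfrac12,\min(v,\tfrac12)\},\qquad \Phi_k(v)=\kappa(v+f_k).$$
These maps are nondecreasing and $1$-Lipschitz.

If $F_{i,j}>1$, the orbit of $-\frac12$ under $\Phi_i,\dots,\Phi_j$ must reach $\frac12$. Otherwise its final value would be at least $-\frac12+F_{i,j}>\frac12$. By monotonicity, $\Phi_j\circ\dots\circ\Phi_i$ is then constant on $[-\frac12,\frac12]$. The same is true if $F_{i,j}<-1$, and for the composition in the reverse order.

For a regular sequence, we may therefore define $l_k$ and $r_k$ as the constant values of
$$\Phi_{k-1}\circ\dots\circ\Phi_i\qquad\text{and}\qquad\Phi_{k+1}\circ\dots\circ\Phi_j$$
for all sufficiently small $i$ and sufficiently large $j$. They satisfy $l_{k+1}=\Phi_k(l_k)$ and $r_{k-1}=\Phi_k(r_k)$.

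Start each composition at $\frac12$ and consider the last visit to $\pm\frac12$. This shows that $l_k=\pm\frac12+F_{i,k-1}$ and $r_k=\pm\frac12+F_{k+1,j}$ for some $i\le k\le j$, where empty sums are zero. By regularity,
$$s_k=l_k+f_k+r_k\ne0 .$$
Let $\sigma_k$ be the sign of $s_k$. A *stretch* is a maximal interval on which $\sigma$ is constant. The construction commutes with the shift, and replacing $(f_k)$ by $(-f_k)$ reverses all signs.

**Lemma 11.** *If $\sigma$ is positive on $[i,j]$, then $F_{i,j}>-1$. If $[i,j]$ is a positive stretch, then $F_{i,j}>1$.*

*Proof.* If $s_k>0$, then $l_k+f_k>-\frac12$, so $l_{k+1}\le l_k+f_k$. Therefore
$$F_{i,j}\ge l_j+f_j-l_i>-1.\tag{2}$$

Put $v=l_k+f_k$ and $v'=f_{k+1}+r_{k+1}$, so that $s_k=v+\kappa(v')$ and $s_{k+1}=\kappa(v)+v'$. Suppose that $s_k<0$ and $v\ge-\frac12$. Then $\kappa(v')<\frac12$, so $v'\le\kappa(v')$. Since also $\kappa(v)\le v$, we get $s_{k+1}\le s_k<0$.

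A change from negative to positive thus forces $v<-\frac12$. By symmetry, the opposite change forces $v>\frac12$. For a positive stretch this gives $l_i=-\frac12$ and $l_j+f_j>\frac12$, and (2) yields $F_{i,j}>1$. ∎

### 5.3. An inversion formula

Fix $f,a\in\mathcal H$. For $\beta,t>0$ and $0<\delta\le1$, consider the weights on the states $0,1,2$ given by
$$h=(\beta f,\ a,\ 0),\qquad M_t=\begin{pmatrix}1&e^{-\beta/2}&te^{-\beta/2}\\ e^{-\beta/2}&1&1\\ e^{-\beta/2}&\delta&1\end{pmatrix}.\tag{3}$$
The signs $\sigma_k$ now refer to the sequence $f_k=f(y_k)$.

**Lemma 12.** *Suppose that $(f_k)$ is regular, and fix $t,\delta,k$. There is a finite interval such that, uniformly over all $[i,j]$ containing it,*
$$\Pi_{i,j}(X_k=0)\longrightarrow\mathbf 1\{\sigma_k=+\}\qquad\text{as }\beta\to\infty .$$

*Proof.* Let $A_k(x)$ be the total weight of the paths on $[i,k]$ ending at $x$. Let $B_k(x)$ be that of the paths on $[k,j]$ starting at $x$. In both, omit the factor $e^{h_x(y_k)}$. Then $\Pi_{i,j}(X_k=x)$ is proportional to $A_k(x)e^{h_x(y_k)}B_k(x)$. The last two rows of $M_t$ give $\delta B_k(1)\le B_k(2)\le B_k(1)$. Define
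$$L_k=\frac1\beta\ln\frac{A_k(0)}{A_k(1)+A_k(2)},\qquad R_k=\frac1\beta\ln\frac{B_k(0)}{B_k(1)} .$$

Let $\asymp$ denote equality up to factors bounded above and below in terms of $t$, $\delta$ and $a(y_k)$ only. One step of the forward and backward recursions gives
$$e^{\beta L_{k+1}}\asymp\frac{e^{\beta(L_k+f_k)}+e^{-\beta/2}}{e^{\beta(L_k+f_k-1/2)}+1},\qquad e^{\beta R_{k-1}}\asymp\frac{e^{\beta(R_k+f_k)}+e^{-\beta/2}}{e^{\beta(R_k+f_k-1/2)}+1}.$$
Since $\max(v,-\frac12)-\max(v-\frac12,0)=\kappa(v)$, it follows that
$$L_{k+1}=\Phi_k(L_k)+O(1/\beta),\qquad R_{k-1}=\Phi_k(R_k)+O(1/\beta).$$
A fixed finite composition of the $1$-Lipschitz maps $\Phi$ is identically $l_k$ on $\mathbb R$, and another is identically $r_k$. Thus $L_k\to l_k$ and $R_k\to r_k$, with the stated uniformity. Finally,
$$\frac{\Pi_{i,j}(X_k=0)}{\Pi_{i,j}(X_k\ne0)}\asymp e^{\beta(L_k+f_k+R_k)},$$
and $L_k+f_k+R_k\to s_k\ne0$. ∎

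Given a word $y_1^m$ and $x\in\{1,2\}$, let $W_x$ be the total weight of the paths in $\{1,2\}^m$ starting at $x$. The ratio $\xi_\delta(y_1^m)=W_1/W_2$ depends on neither $\beta$ nor $t$. As $\delta\to0$, only paths with no transition from $2$ to $1$ survive. Hence $\xi_\delta$ converges to
$$\xi(y_1^m)=\sum_{j=1}^m\exp\{a(y_1)+\dots+a(y_j)\}.\tag{4}$$

For a function $G$ on nonempty words, define
$$\psi_G(y)=\begin{cases}G(y_1^m)&\text{if $[1,m]$ is a negative stretch for some finite }m,\\0&\text{otherwise.}\end{cases}$$

**Proposition 13.** *Fix $\delta$ and $0<t_1<t_2$, and write $K=K_{t_1,t_2}$. There are measurable functions $\Lambda_\beta$ with values in $[0,\ln(t_2/t_1)]$ such that, for each $\beta$,*
$$\sup_{n,y}\Big|\ln\frac{Z_{0,n-1}(M_{t_2},h)}{Z_{0,n-1}(M_{t_1},h)}-\sum_{k=0}^{n-1}\Lambda_\beta(\tau^ky)\Big|<\infty.\tag{5}$$
*If $P\in\mathcal S$ and $(f(Y_k))$ is almost surely regular, then $\Lambda_\beta\to\psi_{K\circ\xi_\delta}$ almost surely as $\beta\to\infty$. Consequently,*
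$$\mathbb E_P\,\psi_{K\circ\xi}=\lim_{\delta\to0}\lim_{\beta\to\infty}\big\{\lambda_P(M_{t_2},h)-\lambda_P(M_{t_1},h)\big\}.\tag{6}$$

*Proof.* Let $q_{\beta,t}(y)=\Pi(X_0=0,X_1=2)$, and put $\Lambda_\beta=\int_{t_1}^{t_2}q_{\beta,t}\,dt/t$. We have
$$t\,\partial_t\ln Z_{0,n-1}=\sum_{k=0}^{n-2}\Pi_{0,n-1}(X_k=0,X_{k+1}=2).$$
Thus (5) follows from Lemma 8, in which $\rho$ is bounded away from $1$ for $t\in[t_1,t_2]$.

By Lemma 12, $q_{\beta,t}\to0$ unless $\sigma_0=+$ and $\sigma_1=-$. In that case, Poincaré recurrence shows that almost surely $[1,m]$ is a negative stretch for some finite $m$. By Lemma 12 again, the event
$$\{X_0=X_{m+1}=0,\ X_1,\dots,X_m\in\{1,2\}\}$$
has probability tending to one, uniformly over large intervals.

Given this event, the probability that $X_1=2$ is exactly
$$\frac{tW_2}{W_1+tW_2}=\frac{t}{t+\xi_\delta(y_1^m)},$$
because $M_t(1,0)=M_t(2,0)$. Integrating against $dt/t$ gives the limit of $\Lambda_\beta$. By (5), the difference on the right of (6) equals $\mathbb E_P\Lambda_\beta$. Dominated convergence completes the proof. ∎

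### 5.4. Proof of Theorem 1

*Proof of* (i). Splitting a state into two identical copies does not change the likelihood. By Lemma 7, we therefore have $\lambda_P=\lambda_{P'}$ for all weights on two or three states.

*Step 1: marginals.* Let $T\in\mathcal H$. Take the $2\times2$ matrix with all entries equal to one, and $h=(\ln t,T)$. Then $\lambda_P=\mathbb E_P\ln(t+e^{T(Y_0)})$. By Lemma 9, $T(Y_0)$ has the same law under $P$ and $P'$.

*Step 2: choice of $a$.* Fix $T\in\mathcal H$ such that this common law is carried by a countable set $\mathsf A$. For $a=a_0+a_1T$, the code (4) depends only on the word $u$ with letters $u_k=T(y_k)$:
$$\xi(u)=\sum_{j=1}^me^{ja_0}e^{a_1(u_1+\dots+u_j)}.$$
This is a polynomial in $e^{a_0}$ whose coefficients, as functions of $a_1$, determine $u$. Distinct words thus give distinct analytic functions of $(a_0,a_1)$, which agree only on a Lebesgue null set. There are countably many words over $\mathsf A$, so we can fix $(a_0,a_1)$ for which $\xi$ is injective on them.

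*Step 3: choice of $f$.* Fix $\varepsilon>0$ and take $f$ from (A2). Lemma 10, applied to $f$ and $-f$, shows that some partial sum exceeds $1$ with positive $P$-probability, and that some partial sum is less than $-1$ with positive $P$-probability. These properties and the bound $\mathbb E_P|f(Y_0)|<\varepsilon$ persist when a small constant is added to $f$. By (1), we may choose this constant so that $(f(Y_k))$ is almost surely regular under both $P$ and $P'$.

By the first part of Lemma 11 and symmetry, each sign has positive $P$-probability. By ergodicity, all stretches are $P$-almost surely finite. By the second part of Lemma 11, the number of sign changes in $[1,n]$ is at most $2+2\sum_{k=1}^n|f(Y_k)|$. Taking expectations and letting $n\to\infty$ gives
$$P(\sigma_0\ne\sigma_1)\le2\varepsilon.\tag{7}$$

*Step 4: frequencies of stretches.* For $u\in\mathsf A^m$, let
$$\nu_P^\pm(u)=P\big([1,m]\text{ is a stretch of sign }\pm,\ T(Y_k)=u_k\text{ for }1\le k\le m\big).$$
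The left side of (6) is the integral of $K_{t_1,t_2}$ against the finite measure that gives mass $\nu_P^-(u)$ to $\xi(u)$. By Lemma 9 this measure is the same for $P$ and $P'$. Since $\xi$ is injective, $\nu_P^-=\nu_{P'}^-$. Replacing $f$ by $-f$ gives $\nu_P^+=\nu_{P'}^+$.

*Step 5: frequencies of words.* Let $w\in\mathsf A^r$, let $[w]$ be the event $\{T(Y_k)=w_k,\ 1\le k\le r\}$, and let $N_w(u)$ count the occurrences of $w$ as a block of $u$. By stationarity,
$$\sum_u\{\nu_P^+(u)+\nu_P^-(u)\}N_w(u)=P\big([w]\cap\{[1,r]\text{ lies in a finite stretch}\}\big),$$
and likewise for $P'$. By Step 4 the two left sides agree. Together with (7), this gives
$$P'([w])\ge P([w])-2(r-1)\varepsilon .$$
Let $\varepsilon\to0$. Both families of probabilities sum to one over $w\in\mathsf A^r$, so $P'([w])=P([w])$. Thus $(T(Y_k))$ has the same law under $P$ and $P'$.

Finally, let $T_1,\dots,T_q$ be functions as in (A1). By Step 1, the vector $(T_1,\dots,T_q)(Y_0)$ lies in one countable set almost surely under both laws. Some linear form is injective on that set. Applying the above to the corresponding combination of the $T_j$ shows that the vector process has the same law under $P$ and $P'$. By (A1) and the monotone class theorem, $P=P'$.

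*Proof of* (ii). We use the following theorem of Ruelle [21]. Let a homeomorphism of a compact space preserve a probability measure. Then the integrated top Lyapunov exponent of a continuous matrix cocycle is real analytic, for the uniform norm, on the open set of cocycles with positive entries.

Join a point $(Q_0,g_0)$ of the given open set to any $(Q_1,g_1)\in\Theta_d$ by
$$Q_s=(1-s)Q_0+sQ_1,\qquad g_s(x,\cdot)\propto g_0(x,\cdot)^{1-s}g_1(x,\cdot)^s .$$
The positive matrix $g_s(x,y)Q_s(x,x')$ is a continuous function of the vector $(\ln g_0(\cdot,y),\ln g_1(\cdot,y))$, which lies in a compact cube. It is analytic in $s$ near $[0,1]$, for the uniform norm on that cube.

Apply Ruelle's theorem to the images of $P$ and $P'$ on sequences in the cube. It shows that $\ell_P-\ell_{P'}$ is analytic along the path. The difference is therefore constant on $\Theta_d$. It vanishes at $g\equiv1$, so (i) applies. ∎

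### 5.5. Proof of Theorem 2

A stationary two-state Markov chain is reversible. When $\chi$ is its invariant law, the likelihood is thus unchanged by reversing the observations. This proves (i). Since $\ell_P$ is affine in $P$, it also proves the "if" part of (ii).

For the converse, suppose that $\ell_P=\ell_{P'}$ on $\Theta_2$. By Lemma 7, $\lambda_P=\lambda_{P'}$ for all two-state weights. We use the cluster expansion of the hard-core gas (see [22]), which is explicit on a line.

*Step 1: expansion.* Let
$$I(z_1^n)=\sum_S\prod_{k\in S}z_k,$$
where $S$ ranges over the subsets of $[1,n]$ with no two consecutive elements. The value of $I$ on the empty word is $1$. Put $U_1(z_1)=\ln(1+z_1)$ and, for $r\ge2$,
$$U_r(z_1^r)=\ln\frac{I(z_1^r)\,I(z_2^{r-1})}{I(z_1^{r-1})\,I(z_2^r)}=\ln\Big(1+\frac{(-1)^{r-1}z_1\cdots z_r}{I(z_1^{r-1})\,I(z_2^r)}\Big).\tag{8}$$
The second equality follows by induction from $I(z_1^r)=I(z_1^{r-1})+z_rI(z_1^{r-2})$. Telescoping gives
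$$\ln I(z_1^n)=\sum_{1\le i\le j\le n}U_{j-i+1}(z_i^j).$$
By (8), $|U_r|\le2\zeta^r$ on $[0,\zeta]^r$ when $\zeta\le\frac12$. Moreover, the Taylor series $U_r=\sum_ec_r(e)z^e$ involves only multi-indices with every $e_i\ge1$.

Let $\varphi$ be a positive simple function and let $s>0$. Take
$$M=\begin{pmatrix}1&1\\1&\delta\end{pmatrix},\qquad h=(0,\ln(s\varphi)),\qquad z_k=s\varphi(y_k).$$
Separating the first site of each run of the state $1$ from its other sites gives
$$I(z_1^n)\le Z_{1,n}\le I(z_1^n)\prod_{k=1}^n(1+\delta z_k).$$
Hence, for small $s$,
$$\lim_{\delta\to0}\lambda_P(M,h)=\sum_{r\ge1}\mathbb E_PU_r\big(s\varphi(Y_1),\dots,s\varphi(Y_r)\big).$$

The terms with $r>N$ contribute $O(s^{N+1})$. The coefficient of $s^N$ in the expansion as $s\downarrow0$ is therefore $\int\varphi^{\otimes N}dm_N^P$, where
$$m_N^P=\sum_{r\le N}\ \sum_{|e|=N}c_r(e)\operatorname{Law}_P\big(Y_1^{(e_1)},\dots,Y_r^{(e_r)}\big)$$
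and $y^{(k)}$ denotes $y$ repeated $k$ times. These coefficients agree for $P$ and $P'$. By polarization in $\varphi$, the signed measures $m_N^P$ and $m_N^{P'}$ have the same symmetrization.

*Step 2: separating block lengths.* Fix $r\ge2$ and a measurable set $\mathsf B\subset\mathsf Y^r$. For a permutation $\pi$ of $[1,r]$, put
$$b_\pi=(P-P')\big((Y_{\pi^{-1}(1)},\dots,Y_{\pi^{-1}(r)})\in\mathsf B\big).$$
Fix $e_1,\dots,e_r\ge1$ with sum $N$. For $y\in\mathsf Y^N$, let $\Psi(y)$ count the vectors $v\in\mathsf B$ with distinct coordinates such that $y$ is a rearrangement of $(v_1^{(e_1)},\dots,v_r^{(e_r)})$. This function is bounded, measurable and symmetric.

Since there are no ties, only blocks of length $r$ contribute to its integral, and
$$0=\int\Psi\,d(m_N^P-m_N^{P'})=\sum_\pi b_\pi\,c_r(e_{\pi(1)},\dots,e_{\pi(r)}).$$
As $e$ is arbitrary, we obtain, near the origin,
$$\sum_\pi b_\pi\,U_r(z_{\pi(1)},\dots,z_{\pi(r)})=0.\tag{9}$$

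*Step 3: separating orderings.* The polynomial $I_\pi=I(z_{\pi(1)},\dots,z_{\pi(r)})$ is irreducible. Indeed, it has degree one in each variable, so two nonconstant factors would involve disjoint sets of variables. Each variable occurs in the linear part of $I_\pi$, hence in that of its factor. The product would then contain $z_iz_j$ for two neighbors in the ordering $\pi$, which is impossible.

The quadratic part of $I_\pi$ lists the pairs which are not neighbors. Thus $I_\pi$ is proportional to $I_{\rm id}$ only when $\pi$ is the identity or the reversal. The other polynomials appearing in (8) omit a variable, so they are not divisible by $I_{\rm id}$ either.

Differentiating (9) in $z_1$ now shows that
$$(b_{\rm id}+b_{\rm rev})\,\partial_1I_{\rm id}/I_{\rm id}$$
is a rational function whose denominator is prime to $I_{\rm id}$. Hence $b_{\rm id}+b_{\rm rev}=0$. Since $r$ and $\mathsf B$ are arbitrary, $P+\check P=P'+\check P'$. The last assertion of the theorem follows from the uniqueness of the ergodic decomposition. ∎

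### 5.6. Proof of Theorem 3

Let $\mathcal V$ be the set of bounded measurable functions $\phi$ for which the conclusion holds for every $\varepsilon>0$. It is a shift-invariant vector space.

*Step 1: a closure property.* Say that $\phi_j\to\phi$ *tamely* if the $\phi_j$ are uniformly bounded, converge to $\phi$ almost surely, and satisfy $\sum_m\sup_j\omega_m(\phi_j)<\infty$. Then $\mathcal V$ is closed under tame limits.

To see this, put $D_j=\phi-\phi_j$ and $m=\lfloor k/3\rfloor$. Replacing $D_j$ by its conditional expectation given $Y_{-m}^m$ gives
$$|\operatorname{Cov}(D_j,D_j\circ\tau^k)|\le C\{\alpha(m)+\sup_i\omega_m(\phi_i)\},$$
with $C$ independent of $j$ and $k$. The right side is summable in $k$, and each covariance tends to zero as $j\to\infty$. Therefore $\sup_n n^{-1}\operatorname{Var}(\sum_{k<n}D_j\circ\tau^k)\to0$, which proves the claim.

*Step 2: cutting at long runs.* Choose an injective $T\in\mathcal H$, and let $y^*$ be the letter at which it is largest. Choose $a$ as in Section 5.4, so that $\xi$ is injective on words over $\mathsf Y$.

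Fix $J\ge2$, and call $J$ consecutive occurrences of $y^*$ a *marker*. By (1), there is an affine function $f$ of $T$ such that $(f(Y_k))$ is almost surely regular and
$$1/J<f(y^*)<1/(J-1),\qquad f(y)<-1\quad\text{for }y\ne y^* .$$
If $y_k\ne y^*$, then $s_k<0$ and $l_{k+1}=r_{k-1}=-\frac12$. In a maximal run of $y^*$ of length $n$, we have $s_k=nf(y^*)-1$ unless one of the two recursions is clipped at $\frac12$. In the latter case $n\ge J$ and $s_k>0$. Thus $\sigma_k=+$ exactly when $k$ belongs to a marker.

By (A3), the probability that $m$ consecutive sites contain no marker is at most $(1-c^J)^{\lfloor m/J\rfloor}$. If $[1,m]$ contains a marker, then $\psi_G$ is determined by $Y_{-m}^m$. Consequently, bounded pointwise convergence $G_j\to G$ implies tame convergence $\psi_{G_j}\to\psi_G$.

*Step 3: the limit $\beta\to\infty$ is tame.* By (5) and Lemma 7(ii), $\Lambda_\beta\in\mathcal V$.

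Condition the hidden path on its two values just outside a marker. Let $n_0\in\{0,1,2\}$ be the number of these values which are nonzero. The path that equals $0$ throughout the marker has weight of order $\exp\{\beta(Jf(y^*)-n_0/2)\}$, and this exponent is positive. A path which avoids $0$ on the marker has weight $O(1)$. Every other path has fewer visits to $0$ and at least $n_0$ transitions between $\{0\}$ and $\{1,2\}$, so its exponent is strictly smaller.

For large $\beta$, uniformly in $t\in[t_1,t_2]$, the zero path therefore has conditional probability at least $\frac12$. Hence the forward or backward kernel entering a marker has Dobrushin coefficient at most $\frac12$. The proof of Lemma 8 now gives
$$|q_{\beta,t}-\Pi_{-m,m}(X_0=0,X_1=2)|\le2^{-N_m^+}+2^{-N_m^-},$$
where $N_m^+$ and $N_m^-$ count the markers in $[1,m-1]$ and $[-m+1,0]$. By (A3),
$$\mathbb E_P2^{-N_m^\pm}\le(1-c^J/2)^{\lfloor(m-1)/J\rfloor}.$$
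Thus $\Lambda_\beta\to\psi_{K\circ\xi_\delta}$ tamely, and the limit belongs to $\mathcal V$.

*Step 4: from stretches to words.* Letting $\delta\to0$ and using Step 2 and Lemma 9, we get $\psi_{\Gamma\circ\xi}\in\mathcal V$ for every $\Gamma\in C_0([0,\infty))$. The indicator of a point is a bounded pointwise limit of such functions. Since $\xi$ is injective, $\psi_{\mathbf 1_{\{u\}}}\in\mathcal V$ for every word $u$.

Fix $w\in\mathsf Y^r$. Let $\phi_{J,N}$ be the indicator that $Y_1^r=w$ and that $[1,r]$ lies in a negative stretch of length at most $N$. It is a finite sum of shifts of functions $\psi_{\mathbf 1_{\{u\}}}$, so it belongs to $\mathcal V$.

As $N\to\infty$, it converges to the indicator $\phi_J$ that $Y_1^r=w$ and no marker meets $[1,r]$. This convergence is tame, because all the $\phi_{J,N}$ are determined by $Y_{-m}^m$ once $[-m,m]$ contains a marker on each side of $[1,r]$. Hence $\phi_J\in\mathcal V$.

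Next, $\phi_J$ depends only on $Y_{-J-r}^{J+r}$. It differs from $\mathbf 1\{Y_1^r=w\}$ with probability at most $(J+r)(1-c)^J$. For $m\ge r$, it follows that
$$\sup_J\omega_m(\phi_J)\le2\sup_{J>m-r}(J+r)(1-c)^J,$$
which is summable in $m$. So $\phi_J\to\mathbf 1\{Y_1^r=w\}$ tamely, and $\mathcal V$ contains every function of finitely many coordinates.

Finally, an almost local $\phi$ is the tame limit of the functions $\mathbb E_P[\phi\mid Y_{-j}^j]$, by martingale convergence and Jensen's inequality. ∎

### 5.7. Proof of Proposition 4

Under (i), take for $f$ a small positive multiple of $h-\mathbb E_Ph(Y_0)$.

Under (ii), there are sets $\mathsf A$ for which $p=P(Y_0\in\mathsf A)$ is positive and arbitrarily small. For $p\le\frac12$, the function $f=4(\mathbf 1_{\mathsf A}-p)$ is centered, is at least $2$ on $\mathsf A$, and satisfies $\mathbb E_P|f(Y_0)|\le8p$.

Under (iii), put $p=P(Y_0\in\mathsf A)$ and suppose that (i) fails for $\mathbf 1_{\mathsf A}$. By Lemma 10, $\mathbf 1_{\mathsf A}(Y_0)-p=V-V\circ\tau$. Then $e^{2\pi\mathrm iV}$ is an eigenfunction of the shift with eigenvalue $e^{2\pi\mathrm ip}\ne1$, which contradicts weak mixing. ∎
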